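# Single-Server Multi-Message PIR Beats the $K-M$ Bound When Queries Use the Values of the Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Information Retrieval with Side Information (PIR-SI), a user who holds $M$ out of $K$ messages, each of $L$ bits, retrieves $D$ others without revealing which. For $D>M$, the known converse says that $(K-M)L$ bits must be downloaded. Kadhe, Heidarzadeh, Sprintson and Koyluoglu turned this converse into a bound on cooperative Locally Recoverable Codes (LRCs). Their equivalence between schemes and codes assumes that the query ignores the *values* of the side information.

We show that the converse fails without this assumption, and we measure by how much. Call the number of bits saved below $(K-M)L$ the *gain*. With zero error, perfect privacy and $D>M$, we prove:

1. For $D=M+1\ge5$, one round achieves the gain $\lfloor M/4\rfloor(\min\{L,\frac14\log(K/M^2)\}-9)$ whenever this is positive. This refutes the published converse in its own model.
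2. No scheme, with any number of rounds, gains more than $M\log(eK/D)$.
3. For fixed $M$ and $D$, two rounds gain $M\log K-O(\log\log K)$ for every $L$.
4. For $L=1$, $M=\delta K$ and $D=M+1$, the optimal interactive download is $K-(1+o(1))\delta K\log(1/\delta)$ as $\delta\to0$, rather than $K-\delta K$.

The capacity in the limit $L\to\infty$ with $K$ fixed is unchanged.

## I. Introduction

Private Information Retrieval (PIR) lets a user fetch part of a database without disclosing which part [1]. The information-theoretic literature, beginning with Sun and Jafar [2], measures a scheme by its download and does not charge for queries. We follow this convention.

A single server must send the whole database unless the user has side information. Kadhe et al. [3] introduced the PIR-SI problem, in which the user holds $M$ random messages whose indices the server does not know. For a demand of $D>M$ messages, Heidarzadeh et al. [4, Lemma 1] state that $K-M$ messages must be downloaded. Li and Gastpar [5] obtained the same value concurrently, with a focus on linear schemes. MDS codes attain it when messages are long enough.

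Kadhe, Heidarzadeh, Sprintson and Koyluoglu [6] related PIR-SI schemes to LRCs [7] and to cooperative LRCs [8], in which any $\ell$ symbols can be repaired from $r$ others. From the $K-M$ converse they deduced that a linear cooperative LRC with $\ell>r$ has dimension at most $r$ [6, Corollary 4]. They also treated non-linear single-message schemes. There they require the query to be chosen independently of the values of the side information [6, Definition 5].

The original models do not impose this requirement. Both [3] and [4] allow the query to depend on these values, and ask for privacy against a server that knows the database. One might expect the extra freedom to be useless, since the values are independent of the demand. We show that it is useful. It lets repair sets depend on the codeword, and non-linear codes with such repair sets can be much larger than cooperative LRCs.

**Our Contributions:** Throughout, $D>M\ge1$, and the gain of a scheme is $(K-M)L$ minus its download in bits. First, we extend the passage from schemes to codes.

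- Every transcript of every scheme, interactive or not, defines a code with codeword-dependent repair sets (Theorem 1).
- The gain is at most $M\log(eK/D)$. It is at most one bit when $D^2\ge KM\ln(eK/M)+K$ (Theorem 2).

Next, we build schemes from such codes.

- For $D=M+1\ge5$, one round has positive gain once $L$ and $K/M^2$ exceed absolute constants (Theorem 3). For $K\ge M^3$ and $L\ge\log K$, the best one-round gain is $\Theta(M\log K)$ as $K\to\infty$ (Corollary 1).
- For fixed $M$ and $D$, two rounds attain the converse up to $O(\log\log K)$ bits (Theorem 4 and Corollary 2).
- For fixed $L$ and $D=O(M)$, the optimal gain is $(1+o(1))M\log(K/M)$ as $K/M\to\infty$, even if $M$ is proportional to $K$ (Theorem 5 and Corollary 3).

Theorem 3 is a counterexample to [4, Lemma 1] as stated. That lemma remains true for queries that ignore the values, so [6, Corollary 4] also remains true (Remark 1).

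The random permutation and the use of translates in our schemes come from [6, Theorems 2 and 8]. For multiple servers without side information, Sun and Jafar [9] showed that interaction does not increase capacity, and observed that it can help for short messages. We know of no earlier PIR-SI scheme that beats the $K-M$ bound for $D>M$ with zero error and perfect privacy.

## II. Preliminaries

**Notation:** Write $[K]=\{1,\dots,K\}$ and $q=2^L$, and identify $\mathbb F_q$ with $\mathbb F_2^L$. The logarithm $\log$ is in base 2. For a vector $x$ and an index set $S$, $x_S$ is the restriction of $x$ to $S$.

### A. Single-Server PIR with Side Information

The database $X$ is uniform on $\mathbb F_q^K$, where $K\ge D+M$. The demand index set $W$ and the side information index set $S$ form a uniformly random pair of disjoint subsets of $[K]$ of sizes $D$ and $M$. The user has private coins $\rho$. The variables $X$, $(W,S)$ and $\rho$ are independent, and all alphabets are finite.

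**Definition 1.** In round $j$ of an *$R$-round PIR-SI scheme*, the user sends a query $Q_j$, which is a function of $(W,S,X_S,\rho)$ and the earlier answers. The server returns an answer $A_j$, which is a function of $(X,Q_1,\dots,Q_j)$. The transcript $\tau=(Q_1,A_1,\dots,Q_R,A_R)$ must satisfy two conditions.

1. **Privacy:** $I(W;\tau,X)=0$.
2. **Recoverability:** $X_W$ is a function of $(\tau,W,S,X_S,\rho)$.

For $R=1$ this is the model of [4], and the privacy condition is that of [3]. The *download* and the *gain* are
$$T=\sum_{j=1}^R H(A_j\mid Q_1,A_1,\dots,A_{j-1},Q_j),\qquad G=(K-M)L-T .$$
The download is at most the expected length of prefix-free answers. Our schemes have fixed-length answers and we charge their full length. Let $G_R$ be the supremum of the gain over $R$-round schemes, and let $G_\infty=\sup_R G_R$.

### B. Codes with Certificate Locality

Let $\mathcal C\subseteq\mathbb F_q^n$ with $n\ge r+\ell$. For $c\in\mathcal C$ and $\Gamma\subseteq[n]$, define the closure
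$$\mathrm{cl}_c(\Gamma)=\{i:\ c'_i=c_i\text{ for all }c'\in\mathcal C\text{ with }c'_\Gamma=c_\Gamma\}.$$
Following Goldman and Kearns [10], we call $\Gamma$ a *teaching set* of $c$ if $\mathrm{cl}_c(\Gamma)=[n]$.

**Definition 2.** The code $\mathcal C$ has *$(r,\ell)$-certificate locality* if, for every $c\in\mathcal C$ and every $\ell$-set $\Delta\subseteq[n]$, there is a set $\Gamma\subseteq[n]\setminus\Delta$ with $|\Gamma|\le r$ and $\Delta\subseteq\mathrm{cl}_c(\Gamma)$. We call $\Gamma$ a *certificate* for $\Delta$ at $c$.

Cooperative locality [8] is the case in which $\Gamma$ does not depend on $c$. For linear codes the two notions coincide. For $\ell=1$, certificate locality is close to the notion of isolated solutions of Paturi, Pudlák and Zane [11].

**Example 1.** Take the words of length $m$ with exactly one non-zero symbol, and repeat each coordinate $\ell+1$ times. Any copy of the non-zero symbol is a teaching set. This code has $(1,\ell)$-certificate locality and $m(q-1)$ codewords. A linear code with $(1,\ell)$-cooperative locality and $\ell\ge2$ has at most $q$.

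The first part of the next lemma is the argument of [4, Lemma 3], applied to one codeword at a time.

**Lemma 1.** Let $\mathcal C$ have $(r,\ell)$-certificate locality with $\ell>r\ge1$.

- (a) Every codeword has a teaching set of size at most $r$.
- (b) Distinct codewords differ in more than $\ell$ coordinates.
- (c) If $r=1$, every codeword has more than $\ell$ teaching sets of size one.

*Proof.* Note that $\Gamma\subseteq\mathrm{cl}_c(\Gamma')$ implies $\mathrm{cl}_c(\Gamma)\subseteq\mathrm{cl}_c(\Gamma')$.

(a) Among sets of size at most $r$, let $\Gamma$ have the largest closure. If $i\notin\mathrm{cl}_c(\Gamma)$, extend $\Gamma\cup\{i\}$ to an $\ell$-set. A certificate for that set has a larger closure, which is a contradiction.

(b) Otherwise, extend the set on which two codewords differ to an $\ell$-set. They agree outside this set, so it has no certificate at either of them.

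(c) We may assume $|\mathcal C|\ge2$. Let $P$ be the set of $i$ for which $\{i\}$ is a teaching set of $c$. It is non-empty by (a). If $|P|\le\ell$, a certificate for an $\ell$-set containing $P$ is a teaching singleton outside $P$, which is a contradiction. ∎

## III. Converse Results

In this section, we attach a code to each transcript and use it to bound the gain. For a transcript $t$ of positive probability, let
$$\mathcal C_t=\{x\in\mathbb F_q^K:\ \mathbb P(\tau=t\mid X=x)>0\}.$$

**Theorem 1.** In every PIR-SI scheme, each code $\mathcal C_t$ has $(M,D)$-certificate locality. Moreover, $S$ is always a certificate for $W$ at the codeword $X$ of $\mathcal C_\tau$.

*Proof.* Suppose that the run on $(x,w,s,\rho)$ has transcript $t$. Let $x'\in\mathcal C_t$ satisfy $x'_s=x_s$. Since $x'\in\mathcal C_t$, the server holding $x'$ responds to the queries in $t$ with the answers in $t$. The user's input is unchanged. By induction on the rounds, the run on $(x',w,s,\rho)$ also has transcript $t$. Recoverability gives $x'_w=x_w$, which proves the second claim.

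Now take any $x\in\mathcal C_t$ and any $D$-set $w$. By privacy, $\mathbb P(\tau=t\mid X=x,W=w)>0$. Hence some $(s,\rho)$ produces $t$ on $(x,w)$, and this $s$ is a certificate for $w$ at $x$. ∎

**Theorem 2.** For $D>M$ and every $L$, the following hold.

- (a) $G_\infty\le\log\left(\binom KM\big/\binom DM\right)\le M\log(eK/D)$.
- (b) If $D^2\ge KM\ln(eK/M)+K$, then $G_\infty\le1$.
- (c) If $M=1$ and $D^2\le K$, then $G_\infty\le\log(K/D^2)+1$.

*Proof.* Let $\mathcal E$ be the event that $S$ is a teaching set of $X$ in $\mathcal C_\tau$. We first show that
$$\mathbb P(\mathcal E\mid X=x,\tau=t)\ge\beta\ \text{ for all possible }(x,t)\quad\Longrightarrow\quad G\le\log(1/\beta).\tag{1}$$
Let $\mu(t)$ be the product, over the rounds, of the conditional probability of the answer in $t$ given the part of $t$ that precedes it. Then $T=\mathbb E[-\log\mu(\tau)]$.

Fix the values of $(W,S,X_S,\rho)$, so that the user is deterministic. The numbers $\mu(t)$ sum to at most one over the transcripts this user can produce. Indeed, they are the probabilities of those transcripts when each answer is drawn from its conditional law. Each such transcript arises from at most one database for which $\mathcal E$ holds. Each database consistent with $X_S$ has conditional probability $2^{-(K-M)L}$. Averaging over $(W,S,X_S,\rho)$ and using Jensen's inequality, we get
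$$2^{-(K-M)L}\ \ge\ \mathbb E[\mu(\tau)\mathbf 1_{\mathcal E}]\ \ge\ \beta\,\mathbb E[\mu(\tau)]\ \ge\ \beta\,2^{-T}.$$
This proves (1).

It remains to find $\beta$. Condition on $(X,\tau)=(x,t)$. By privacy, $W$ is still uniform. By Theorem 1, $\mathcal E$ holds whenever $W$ contains a teaching set of $x$. Also, $W$ avoids any fixed set of at least $D$ coordinates with probability at most $(1-D/K)^D\le e^{-D^2/K}$.

(a) By Lemma 1(a), we may take $\beta=\binom DM/\binom KM\ge(D/(eK))^M$.

(b) Let $s$ be an $M$-set that is not a teaching set of $x$. Some other codeword agrees with $x$ on $s$, and by Lemma 1(b) it differs from $x$ in more than $D$ coordinates. If $S=s$, then $W$ avoids all of them. A union bound over $s$ allows $\beta=1-\binom KM e^{-D^2/K}\ge1/2$.

(c) By Lemma 1(c), we may take $\beta=1-e^{-D^2/K}\ge D^2/(2K)$. ∎

Since the bound in (a) does not depend on $L$, the capacity $D/(K-M)$ is valid as $L\to\infty$, even with interaction.

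**Remark 1.** If the queries ignore $X_S$, then $G\le0$ for any number of rounds. In that case the first paragraph of the proof of Theorem 1 shows that the same $(w,s,\rho)$ produces $t$ on every $x'\in\mathcal C_t$. Hence $\mathcal C_t$ has ordinary cooperative locality. The proof of Lemma 1(a), applied to $\bigcap_c\mathrm{cl}_c$, gives $|\mathcal C_t|\le q^M$. Therefore
$$T\ge H(\tau\mid W,S,\rho)=KL-H(X\mid\tau,W,S,\rho)\ge(K-M)L.$$
The step that fails for general queries is [4, Lemma 2], which takes one repair set to serve all databases consistent with the transcript.

**Remark 2.** If $M=1$, then $G_1\le0$. To see this, fix a query value. Its probability given $(X,W)=(x,w)$ has the form $\sum_{s\notin w}g_{w,s}(x_s)$. This does not depend on $x_w$, and by privacy it is the same for every $w$. So it is constant in $x$, and hence each $g_{w,s}$ is constant. Thus the law of the query ignores $X_S$, and Remark 1 applies.

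## IV. One-Round Schemes

In this section, we describe a general way to obtain private schemes, and then give the counterexample.

### A. Slot Protocols

A *slot protocol* has $K$ slots with arbitrary contents $y\in\mathbb F_q^K$. The slots are partitioned into layers $\Lambda_1,\dots,\Lambda_R$. The user is given a $D$-set $\Delta$ of demanded slots and has independent coins $\omega$.

In round $j$, the user adaptively *reads* the contents of some slots of $\Lambda_j\setminus\Delta$, unseen by the server. It then sends a possibly empty query. The server answers with a function of the queries so far and the contents of $\Lambda_1\cup\dots\cup\Lambda_j$. We require the following.

- (P1) The user reads at most $M$ slots in total and recovers $y_\Delta$.
- (P2) For every $y$, the law of the queries and answers does not depend on $\Delta$.

**Lemma 2.** A slot protocol with $|\Lambda_R|\ge D+M$ yields an $R$-round PIR-SI scheme with answers of the same lengths.

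*Proof.* By adding dummy reads in the last layer, assume that exactly $M$ slots are read. The user gradually builds a bijection $\pi$ from the slots to $[K]$, and the contents are $y_i=X_{\pi(i)}$.

1. At the start, it places $W$ in the slots by a uniformly random injection. This defines $\Delta$.
2. To read a slot, it places there a uniformly random unused element of $S$. It then knows the content.
3. After the reads of round $j$, it fills the rest of $\Lambda_j$ with uniformly random unused elements of $[K]\setminus(W\cup S)$. It sends $\pi|_{\Lambda_j}$ together with the query of the slot protocol.

Step 3 never runs out of elements. The first $R-1$ layers have at most $K-D-M$ slots, and in the end exactly $K-D-M$ slots are neither demanded nor read. Recoverability follows from (P1).

For privacy, fix $X=x$, $W=w$, a bijection $\pi$ and coins $\omega$. Let $\Gamma$ be the set read by the slot protocol on contents $x\circ\pi$, demand $\pi^{-1}(w)$ and coins $\omega$. The scheme produces $(\pi,\omega)$ exactly when its coins are $\omega$, $S=\pi(\Gamma)$, and every random placement agrees with $\pi$. This has probability
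$$\mathbb P(\omega)\cdot\binom{K-D}{M}^{-1}\cdot\frac{(K-D)!}{K!}\cdot\frac1{M!}\cdot\frac1{(K-D-M)!}=\frac{\mathbb P(\omega)}{K!}.$$
So, given $(x,w)$, the bijection $\pi$ is uniform and independent of $\omega$. By (P2), the law of the transcript given $x$ does not depend on $w$. ∎

Our answers name a translate of a non-linear code, as in [6, Lemma 3]. Let $c:\mathbb F_2^\kappa\to\mathbb F_q^n$ be an encoder, and let $\sigma:\mathbb F_q^n\to\mathbb F_2^\kappa$ be an $\mathbb F_2$-linear map with $\sigma(c(\theta))=\theta$ for all $\theta$. For the contents $y$ of $n$ slots, we call

- $\theta=\sigma(y)$ the *state*,
- $c_i(\theta)$ the *symbol* of slot $i$, and
- $y-c(\theta)$ the *residual*.

The residual lies in $\ker\sigma$, so it can be sent in $nL-\kappa$ bits. Once it is known, the content and the symbol of any slot determine each other.

### B. A Counterexample to the $K-M$ Converse

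**Theorem 3.** Let $M\ge4$ and $D=M+1$. Let $a$ be an integer with $1\le a\le L-1$ and $K\ge9M(M+2)16^a$. Then
$$G_1\ge\lfloor M/4\rfloor(a-7).$$
The scheme's query is a uniformly random permutation, independent of $(W,X)$.

*Proof.* We construct a block of slots whose state has $4L+a-7$ bits, and in which five demands cost only four reads.

*The code.* The state consists of

- an address $z=(z_1,z_2)\in\mathbb F_2^a\times\mathbb F_2^a$,
- three strings $u_1,u_2,u_3$ of $a-1$ bits each, and
- four strings $v_1,\dots,v_4$ of $L-1-a$ bits each.

In total it has $\kappa=4L+a-7$ bits.

A *list* is a set of at most two pairs $(\alpha,i)\in\mathbb F_2^{2a}\times[3]$ with distinct addresses $\alpha$. Label the pairs of each list, once and for all, by distinct bits $f$. A *type* is a triple $(j,\phi,g)$, where $j\in\{1,2\}$, $\phi$ is a list and $g\in[4]$. Its $L$-bit symbol is
$$c_{j,\phi,g}=\begin{cases}(1,f,u_i,v_g)&\text{if }(z,i)\in\phi\text{ and this pair has label }f,\\(0,z_j,v_g)&\text{if no pair of }\phi\text{ has address }z.\end{cases}$$
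This symbol always reveals $z_j$ and $v_g$, because in the first case the label identifies $z$. It also reveals $u_i$ if $(z,i)\in\phi$. Conversely, it is determined by $z$, $v_g$ and that $u_i$.

The block has $D+1$ slots of each type, so every type has an undemanded slot. For $j=1,2$, designate one slot of type $(j,\emptyset,4)$ as *pilot $j$*.

*The map $\sigma$.* Take $z_j$ to be bits $2,\dots,a+1$ of pilot $j$. Take $v_g$ to be the last $L-1-a$ bits of a fixed slot of type $(1,\emptyset,g)$. To define $u_i$, add pilot 1 to one fixed slot of each of the $4^a$ types $(1,\{(\alpha,i)\},4)$, and take bits $3,\dots,a+1$ of the sum.

On a codeword, this sum contains $4^a$ copies of $(0,z_1,v_4)$, which cancel. The remaining term is $(1,f,u_i,v_4)$. Hence $\sigma$ is linear and inverts the encoder. The key property is that reading pilot $j$ reveals $z_j$ *before the server answers*.

*Five demands with four reads.* Suppose the block contains at least five demanded slots. Choose five of them, including a pilot if any pilot is demanded.

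Case 1: A pilot is among the five. Let $\phi_1,\dots,\phi_4$ be the lists of the other four. Read undemanded slots of types
$$(1,\phi_1,1),\quad(2,\phi_2,2),\quad(1,\phi_3,3),\quad(2,\phi_4,4).$$
Their symbols reveal $z$, every $v_g$, and every $u_i$ with $(z,i)\in\bigcup_g\phi_g$. These determine the five demanded symbols.

Case 2: No pilot is demanded. Let $P$ be the union of the five lists, so $|P|\le10$. Put $P_{j,\zeta}=\{(\alpha,i)\in P:\alpha_j=\zeta\}$. At most three pairs share an address, so
$$|P_{1,\zeta}|+|P_{2,\zeta'}|\le|P|+3\le13\quad\text{for all }\zeta,\zeta'.$$
Hence there is a $j$, depending only on the demand, with $|P_{j,\zeta}|\le6$ for all $\zeta$.

Read pilot $j$ and learn $z_j$. Order $P_{j,z_j}$ so that equal addresses are adjacent, and deal its pairs cyclically into three sets $\psi_1,\psi_2,\psi_3$. Each set receives at most two pairs, with distinct addresses, so it is a list. Read undemanded slots of types $(3-j,\psi_g,g)$ for $g=1,2,3$. The four symbols reveal $z$, every $v_g$, and every $u_i$ with $(z,i)\in P$. Again the five demanded symbols are determined.

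Any other demand can be served by reading an undemanded slot of the same type. Thus $d$ demands in a block cost at most $d$ reads, and at most $d-1$ reads if $d\ge5$.

*The scheme.* Use $\lfloor M/4\rfloor$ blocks and $M-4\lfloor M/4\rfloor$ repetition blocks. A repetition block has $D+1$ slots. Its state is the content of its first slot, and all its symbols equal the state. It therefore costs at most one read. All slots form a single layer. The server sends the residual of each block and the contents of all remaining slots.

If some demand lies outside the blocks, at most $D-1=M$ reads are made. Otherwise, by the pigeonhole principle, a block has at least five demands or a repetition block has at least two. Then one read is saved, so (P1) holds. Condition (P2) is immediate, because the slot protocol has no queries.

There are $1+3\cdot4^a+9\binom{4^a}2\le\frac92 16^a$ lists. A block therefore has at most $36(M+2)16^a$ slots, and all blocks fit into $K$ slots. The answer has
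$$KL-\lfloor M/4\rfloor(4L+a-7)-(M-4\lfloor M/4\rfloor)L=(K-M)L-\lfloor M/4\rfloor(a-7)$$
bits. Lemma 2 and its proof give the result. ∎

**Corollary 1.** For $D=M+1\ge5$, we have $G_1\ge\lfloor M/4\rfloor(\min\{L,\frac14\log(K/M^2)\}-9)$ whenever the right side is positive. If also $K\ge M^3$ and $L\ge\log K$, then $G_1=\Theta(M\log K)$ as $K\to\infty$.

*Proof.* Take the largest admissible $a$, and use $9M(M+2)\le13.5M^2$. The upper bound is Theorem 2(a). ∎

The counterexample does not rely on a small field. For $M=4$, $D=5$ and $q=K\to\infty$, it downloads $K-4.25+o(1)$ messages, whereas an MDS code needs $K-4$.

## V. Interactive Schemes

In this section, we attain the leading term of Theorem 2. The user guesses a certificate and checks the guess with one read. It then uses the outcome to decide which part of the database remains undownloaded.

### A. Two Rounds

**Theorem 4.** Let $D>M$, and let $h\ge1$ be an integer with $K\ge4MD^2(h+1)2^h$. Then $G_2\ge M(h-1)$ for every $L$.

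To prove Theorem 4, we refine Example 1. Fix an integer $B\ge1$. A *core* has state $\theta=(z,v)\in\mathbb F_2^h\times\mathbb F_2^{L-1}$, so $\kappa=h+L-1$. A *node* is a binary string $p$ of length between $1$ and $h$. Its symbol is
$$c_p(\theta)=\begin{cases}(1,v)&\text{if }p\text{ is a prefix of }z,\\0&\text{otherwise.}\end{cases}$$
The core has $B+1$ slots for each node, and one further *base slot* for each node of length $h$. It has at most $(2B+3)2^h$ slots. If the base slot of $p$ has content $(b_p,y'_p)\in\mathbb F_2\times\mathbb F_2^{L-1}$, set
$$\sigma(y)=\Big(\sum_p b_p\,p,\ \sum_p y'_p\Big).$$
This map is linear and inverts the encoder. A *group* consists of $N=B(h+1)$ cores.

**Lemma 3.** Suppose that a group has at most $B$ demanded slots. The user can make at most one read, chosen before any answer, and after receiving the residuals select one core, the *survivor*, such that:

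- (a) for all contents and all such demands, the survivor is uniform among the $N$ cores;
- (b) the user knows the symbols of all demanded slots in the survivor.

*Proof.* Call a core *touched* if it has $d\ge1$ demanded slots. For such a core, let $I$ be the set of proper prefixes of its demanded nodes, including the empty string. Its *candidates* are the one-bit extensions of members of $I$ that do not lie in $I$.

The candidates are the leaves of a full binary tree with internal vertex set $I$. So there are $|I|+1\le dh+1\le d(h+1)$ of them, and exactly one is a prefix of the core's $z$. The group has at most $N$ candidates in total.

The user picks each candidate with probability $1/N$, and picks none with the remaining probability. If it picks $p$, it reads an undemanded non-base slot of $p$ in that core. If the symbol of this slot is non-zero, that core is the survivor. In all other cases, the survivor is uniform among the untouched cores, which exist because $N>B$.

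For any contents, each touched core survives with probability exactly $1/N$. The untouched cores share the remaining probability equally. This proves (a).

For (b), there is nothing to prove if the survivor is untouched. Otherwise the user knows $v$ and a candidate $p$ that is a prefix of $z$. Since $p\notin I$, it is not a proper prefix of any demanded node $p'$. Hence $c_{p'}=(1,v)$ if $p'$ is a prefix of $p$, and $c_{p'}=0$ otherwise. ∎

*Proof of Theorem 4:* Take $B=D$, and let $\Lambda_1$ consist of $M$ groups. Since $D\ge2$ and $D>M$,
$$MD(h+1)(2D+3)2^h+D+M\le4MD^2(h+1)2^h\le K .$$
So the remaining slots form a layer $\Lambda_2$ of size at least $D+M$.

In round 1, the user makes the read of Lemma 3 in each group, with independent coins. The server sends the residuals of all cores. In round 2, the user names the $M$ survivors. The server sends the states of all other cores and the contents of $\Lambda_2$.

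Lemma 3(b) gives (P1). By Lemma 3(a), the survivors are independent and uniform for every $y$ and $\Delta$, which gives (P2). The answers have $KL-M(h+L-1)$ bits in total. Now apply Lemma 2. ∎

For example, let $K=192$, $L=1$, $M=1$ and $D=2$. Two rounds download $190$ bits, whereas one round needs $191$ by Remark 2.

**Corollary 2.** The following hold uniformly in $L$.

- (a) For fixed $D>M$ and $K\to\infty$,
$$M\log K-M\log\log K-O(1)\le G_2\le G_\infty\le M\log K+O(1).$$
- (b) For $M=1$, $D\ge2$ and $x=K/D^2\to\infty$,
$$\log x-\log\log x-O(1)\le G_2\le G_\infty\le\log x+1.$$

*Proof.* Put $x'=K/(4MD^2)$ and take $h=\lfloor\log x'-\log\log x'\rfloor-1$ in Theorem 4. The upper bounds are parts (a) and (c) of Theorem 2. ∎

### B. Large Side Information

Theorem 4 requires $K\ge MD^2$, because every group is prepared to receive all $D$ demands. We now let a few groups be overloaded, and repair them with an ordinary cooperative LRC.

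**Theorem 5.** Let $D>M$, and let $h\ge12$ be an integer with $K\ge16(h+L)^7\,2^hD^2/M$. Then $G_{h+1}\ge M(h-11)$.

We need a standard unique-neighbor property of sparse parity checks (cf. [8], [12]). We include a proof to fix the constants.

**Lemma 4.** For integers $m\ge\lambda\ge2$, there is a family of at most $8m/\lambda$ subsets of $[m]$, called *checks*, each of size at most $\lambda$, with the following property. Every non-empty set of size at most $m/(12\lambda^2)$ meets some check in exactly one element.

*Proof.* Let $n=\lceil m/\lambda\rceil\le2m/\lambda$. Take four independent uniformly random partitions of $[n\lambda]$ into $n$ parts of size $\lambda$, and restrict the parts to $[m]$. Singletons satisfy the property. Fix a set $F$ of size $s$ with $2\le s\le m/(12\lambda^2)$, and put $k=\lfloor s/2\rfloor$.

If no part of a given partition meets $F$ exactly once, then $F$ lies in the union of $k$ of its parts. This has probability at most
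$$\binom nk\Big(\frac kn\Big)^s\le e^k\Big(\frac kn\Big)^{s-k}\le\Big(\frac{es}{2n}\Big)^{s/2}.$$
So the probability that some $s$-set fails in all four partitions is at most
$$\Big(\frac{em}s\Big)^s\Big(\frac{es}{2n}\Big)^{2s}\le\Big(\frac{e^3\lambda^2s}{4m}\Big)^s\le\Big(\frac{e^3}{48}\Big)^s<2^{-s}.$$
The sum over $s$ is less than one. ∎

*Proof of Theorem 5:* Put $\lambda=h+L\ge13$. If $M<2\lambda^3$, the hypothesis implies that of Theorem 4, and we are done. Otherwise, use $m$ groups with parameter $B$, where
$$m=M-\lceil M/\lambda\rceil\ge M(1-2/\lambda),\qquad B=\lceil2\lambda^3D/M\rceil.$$
Then $m\ge\lambda$. We also have $B\le3\lambda^3D/M$ and $2B+3\le5\lambda^3D/M$. The groups therefore occupy at most $15\lambda^72^hD^2/M$ slots, which leaves at least $2D\ge D+M$ others. Fix checks on the $m$ groups as in Lemma 4.

*Layers and answers.* For $j\le h$, layer $\Lambda_j$ consists of the non-base slots of all nodes of length $j$. In addition, $\Lambda_1$ contains all base slots. The slots outside the groups form $\Lambda_{h+1}$.

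The states depend only on the base slots. So in round $j\le h$ the server can send the part of each residual that lies in $\Lambda_j$, and it saves $\kappa$ bits per core in round 1. In round $h+1$, the user names one survivor in each group. The server then sends:

- the states of all other cores,
- for each check, the sum of the states of the survivors of its groups, and
- the contents of $\Lambda_{h+1}$.

*Reads.* Call a group *heavy* if it has more than $B$ demanded slots. The number of heavy groups is at most
$$D/B\le M/(2\lambda^3)\le m/(12\lambda^2).$$
Apply Lemma 4 repeatedly to the set of heavy groups, removing one group each time. This orders the heavy groups and gives each a check that contains it and no later heavy group. Call the non-heavy groups in these checks *helpers*. There are at most $M/(2\lambda^2)$ helpers, and they depend only on $\Delta$.

The user treats the groups as follows, with independent coins.

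1. In a heavy group, it chooses the survivor uniformly and reads nothing.
2. In a helper, it chooses the survivor uniformly in advance and learns its state by binary search. Before round $j$ it knows the prefix $p$ of $z$ of length $j-1$. For $j<h$, it reads an undemanded slot of $p0$, and the answer of round $j$ then reveals the next bit of $z$. In round $h$, it reads slots of both $p0$ and $p1$, which reveals $z$ and $v$. This takes $h+1\le\lambda$ reads.
3. In every other group, it follows Lemma 3, making its read in the round of the chosen slot's layer.

The number of reads is at most $m+M/(2\lambda)\le M$. The check sums and the helpers' states determine the states of the heavy survivors one after another. Hence (P1) holds. The survivors are independent and uniform for every $y$ and $\Delta$, so (P2) holds.

*Download.* Since $\kappa=\lambda-1$, the answers are shorter than $KL$ bits by at least
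$$m\Big(1-\frac8\lambda\Big)(\lambda-1)\ge M\Big(1-\frac{10}\lambda\Big)(\lambda-1)\ge M(L+h-11).$$
Lemma 2 completes the proof. ∎

**Corollary 3.** Let $D>M$ and $x=KM/D^2\ge2$. Then
$$G_\infty\ge M\big(\log x-7\log(L+\log x)-16\big)$$
whenever the right side is positive. In particular, for fixed $L$, $M<D=O(M)$ and $K/M\to\infty$,
$$G_\infty=M\log(K/M)+O\big(M\log\log(K/M)\big).$$

*Proof.* Take $h=\lfloor\log x-7\log(L+\log x)-4\rfloor$ in Theorem 5, and use Theorem 2(a) for the upper bound. ∎

Taking $L=1$, $M=\delta K$ and $D=M+1$ gives the download $K-(1+o(1))\delta K\log(1/\delta)$ as $\delta\to0$. The gain is then a constant fraction of the database.

Corollary 3 and Theorem 2(b) also locate the demand size at which the effect ends. For fixed $L$, the gain per side-information message is unbounded when $D^2=o(KM)$. The total gain is at most one bit when $D^2\ge KM\ln(eK/M)+K$.

## VI. Conclusion

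The correspondence between PIR-SI schemes and cooperative LRCs rests on queries that ignore the values of the side information. Without that restriction, transcripts define codes with certificate locality, and the $K-M$ converse can fail even in one round. For fixed $D>M$, two rounds make each side-information message worth $L+(1-o(1))\log K$ bits of download, and no number of rounds does better to this order.

Several questions remain open. Our one-round construction covers only $D=M+1\ge5$ and does not match the constant in the converse. For $M\ge2$ and $M\ll D\ll\sqrt{KM}$, there is a gap between the achievable leading term $M\log(KM/D^2)$ and the upper bound $M\log(eK/D)$. We have not studied the regime $D\le M$.
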